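# The Exact Limits of Biased Derivative Information in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the gradient of a smooth nonconvex function can be made, with any number of queries, when the derivative oracles are stochastic and biased. The answer covers every compact bias model with convex ambiguity sets, every upper semicontinuous loss, and every derivative order. The minimax error floor is always one of two explicit numbers. The first applies when all higher derivatives are biased, and a memoryless gradient method attains it. The second applies as soon as one higher derivative, of any order, is unbiased.

For gradient bias $B$, this gives the exact best probability of returning a $\delta$-stationary point. It is $\sqrt{1-B^2/\delta^2}$ for $B<\delta\le\sqrt2B$ and $\delta/(2B)$ for $\sqrt2B\le\delta\le2B$, so confidence cannot be amplified. With an additional relative bias $m$, the high-probability floor is $2B/(1-m)$, and one accurate higher derivative lowers it to $B/\sqrt{1-m}$ at dimension-free cost. Without such a derivative, beating the first floor takes $2^{\Omega(d)}$ queries even when the objective is known to be confined to a ball of polynomial radius.

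## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ have Lipschitz derivatives of orders $1,\dots,p$, and suppose that $F(0)-\inf F\le\Delta$. The goal is to return a point $\hat x$ at which $\nabla F(\hat x)$ is small. With unbiased stochastic derivatives, every accuracy $\epsilon$ can be reached and only the cost is in question. That cost is of order $\epsilon^{-4}$ for $p=1$ [4, 10] and $\epsilon^{-3}$ for every $p\ge2$ [3].

Bias leaves an error floor that no amount of sampling removes. In the model of Ajalloeian and Stich [1], the mean $g(x)$ of the gradient oracle satisfies
$$\|g(x)-\nabla F(x)\|^2\le m\|\nabla F(x)\|^2+B^2,\qquad 0\le m<1,\tag{1}$$
and SGD drives $\mathbb E\|\nabla F(\hat x)\|^2$ down to $B^2/(1-m)$. Shyam and Bullins [17] add biased derivatives of all orders, with $m=0$. They bound the cost of reaching a constant multiple of the largest bias, and they ask when higher-order information helps.

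These works leave the limit itself open. What is the best guarantee that *any* algorithm can give under a given kind of bias, and can higher derivatives improve it? We answer both questions.

### 1.1 Our Main Contributions

**The Two Floors.** Theorem 1 gives the minimax floor for a general bias model and a general loss. It covers absolute and relative errors, quantization, signs, top-$k$ sparsification and clipping. The floor takes one of two values, $V_1\ge V_2$, both defined by finite-dimensional geometry. The higher-order oracles matter only through whether one of them is unbiased. The ratio $V_1/V_2$ can be arbitrarily large, even for the expected squared gradient norm.

**The Exact Confidence Curve.** For model (1) we compute the optimal failure probability at every accuracy (Theorems 2 and 4). Unbiased methods can be boosted by repetition and validation [10]. Under bias, the failure probability stays positive until the accuracy reaches $2B/(1-m)$. Up to half that value, Markov's inequality applied to SGD is optimal within a constant factor.

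**When Higher-Order Information Helps.** One sufficiently accurate derivative of any order $q\ge2$ gives accuracy $(1+\varepsilon)B/\sqrt{1-m}$ at every confidence level, with a dimension-free number of queries (Theorem 5). For $m=0$, the transition occurs when the bias of that derivative is of order $B^q/\Delta^{q-1}$.

**An Exponential Separation.** If $F$ is confined to a known ball, exhaustive search beats the first floor. Theorem 3 shows that any method which does so without an accurate higher derivative must compute Brouwer fixed points. It therefore needs exponentially many queries.

### 1.2 Additional Related Works

**Biased Gradient Methods.** Upper bounds on the floors of specific methods are known under many bias assumptions; see [1, 9] and the survey [6]. The tightness example in [1] concerns the fixed points of SGD. Analyses that return the iterate with the smallest observed gradient lose a factor of two, as in [2]. For model (1), we show that this loss cannot be avoided. Jin et al. [13] separate polynomial from exponential query budgets for inexact function values, by a different mechanism. Brouwer lower bounds [5, 12] were recently transferred to min-max optimization [7]. Here they arise in plain minimization, because a biased gradient field need not be conservative.

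**Techniques.** Our periodic hard functions use the pyramid construction from the calculus of variations [8], which realizes gradient Young measures [15]. The optimal update direction comes from the classical duality for moment problems [14]. The viewpoint of indistinguishable inputs is that of information-based complexity [18]. Estimating gradient differences by integrating stochastic Hessians is due to [3], and extrapolation is used under higher-order smoothness in [11].

### 1.3 Paper Organization

Section 2 defines the model and states the main theorem. Sections 3 and 4 present the lower and upper bounds. Complete proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a symmetric tensor. The closed unit ball is $\mathbb B$, and $t_+=\max\{t,0\}$.

## 2 Setup and Background

### 2.1 Function Class

Fix $p\ge1$ and $L_1,\dots,L_p>0$. The class $\mathcal F_p(\Delta,L_{1:p})$ consists of the functions $F$ such that $F(0)-\inf F\le\Delta$ and $\nabla^qF$ is $L_q$-Lipschitz for $1\le q\le p$.

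### 2.2 Oracles

A *bias model* is a set $\mathcal R\subseteq\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is a Euclidean space. It lists the permitted pairs of true gradient and mean response. Its *ambiguity sets* are
$$U(y)=\{u:(u,y)\in\mathcal R\}.$$
A set is *confusable* if it is contained in some $U(y)$. The model is *regular* if $\mathcal R$ is compact, every $U(y)$ is convex, and $\{0\}$ is confusable. The examples of Section 1.1 become regular after restricting gradients to a ball and taking the closure.

A query at $x$ uses fresh randomness and returns $(Y,\tilde\nabla^2F,\dots,\tilde\nabla^pF)$, subject to the following conditions.

- The mean $y(x)=\mathbb EY$ satisfies $\nabla F(x)\in U(y(x))$, and $\mathbb E\|Y-y(x)\|^2\le\sigma_1^2$.
- For $q\ge2$, the symmetric tensor $\tilde\nabla^qF$ estimates $\nabla^qF(x)$ with bias at most $B_q$ and variance at most $\sigma_q^2$, both in operator norm.

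An *instance* is a function in the class together with such an oracle. Algorithms may be randomized, and they know all parameters. The setting of [17] is model (1) with $m=0$. That paper places no accuracy requirement on function values, so we omit them.

### 2.3 The Two Floors

A *loss* is an upper semicontinuous function $\ell:\mathbb R^d\to[0,\infty)$, such as $\|u\|^2$ or $\mathbf 1\{\|u\|\ge\delta\}$. Define
$$\mathrm{Floor}=\sup_{\Delta>0}\ \inf_{N}\ \inf_{N\text{-query algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\ell(\nabla F(\hat x)).$$
Call a nonempty compact convex set $K$ *stable* if $w-K$ is confusable for every $w\in K$. Let
$$V_1=\sup\{\mathbb E\,\ell(u):\ u\text{ is a random vector with finite confusable support and }\mathbb Eu=0\},$$
$$V_2=\sup_{K\text{ stable}}\ \sup_{P\text{ a probability measure on }K}\ \inf_{w\in K}\int\ell(w-b)\,dP(b).$$

**Theorem 1.** *For every regular bias model, every loss, and all $d,p,L_{1:p},\sigma_{1:p},B_{2:p}$,*
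$$\mathrm{Floor}=\begin{cases}V_1&\text{if }B_q>0\text{ for all }2\le q\le p\text{, including the case }p=1,\\ V_2&\text{if }B_q=0\text{ for some }2\le q\le p.\end{cases}$$

Theorem 1 follows from Theorems 2(a), 2(b), 4(a) and 5(a).

**Example.** Suppose that the oracle reports a cell of the grid $[-a,h-a]^d+h\mathbb Z^d$ containing the gradient, where $0\le a\le h/2$. Take $\ell(u)=\|u\|^2$. Only cells containing $0$ matter. A mean-zero variable on $[-a,h-a]$ has variance at most $a(h-a)$, and a stable set fits in a cube of side $a$. Both bounds are attained, so
$$V_1=d\,a(h-a),\qquad V_2=d\,a^2/4.$$
The ratio is unbounded as $a\to0$. Moreover, rounding down ($a=0$) has floor zero, while rounding to nearest ($a=h/2$) has a positive floor despite its smaller bias.

### 2.4 Parameters for Model (1)

We treat model (1) directly, with $B>0$ and without a bound on the gradients. Put
$$\kappa=1-m,\qquad r=B/\sqrt\kappa,\qquad \bar r=2B/\kappa,\qquad \nu(s)=\sqrt{r^2+ms^2}-s.$$
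For $\delta>r$, define
$$s_\delta=\frac{\delta-\sqrt{m\delta^2+B^2}}{\kappa},\qquad \alpha(\delta)=\max_{s\ge s_\delta}\frac{2s\,\nu(s)_+}{\delta^2-\nu(s)_+^2}.\tag{2}$$
This will be the optimal failure probability. Lemma 2 shows that $\alpha(\delta)>0$ exactly when $\delta<\bar r$, and that
$$\frac{3r^2}{8\delta^2}\le\alpha(\delta)\le\frac{r^2}{\delta^2}\qquad\text{for }r<\delta\le\bar r/2.\tag{3}$$
For $m=0$ it gives the closed form
$$1-\alpha(\delta)=\begin{cases}\sqrt{1-B^2/\delta^2},&B<\delta\le\sqrt2B,\\ \delta/(2B),&\sqrt2B\le\delta\le2B.\end{cases}\tag{4}$$

The zero tensor estimates $\nabla^qF$ with bias at most $L_{q-1}$. We therefore set $\hat B_q=\min\{B_q,L_{q-1}\}$ for $2\le q\le p$ and $\hat B_{p+1}=L_p$, and define
$$\rho=\max_{2\le q\le p+1}(B/\hat B_q)^{1/(q-1)},\qquad \theta=\frac{\Delta}{B\rho}.$$
If all $B_q>0$, then $\theta\to\infty$ as $\Delta\to\infty$ or as $B\to0$. If some $B_q=0$, then $\theta=0$.

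## 3 Lower Bounds

All our lower bounds use noiseless oracles and apply to arbitrary randomized algorithms.

**Theorem 2.**

*(a) For a regular model with all $B_q>0$, we have $\mathrm{Floor}\ge V_1$.*

*(b) For a regular model with arbitrary $B_q\ge0$, we have $\mathrm{Floor}\ge V_2$.*

*(c) In model (1), let $d\ge2$, $r<\delta<\bar r$ and $\eta>0$. There is $C=C(p,m,\delta/B,\eta)$ with the following property. If $\theta\ge C$, then every algorithm, whatever its number of queries, has an instance on which*
$$\Pr(\|\nabla F(\hat x)\|\ge\delta)\ge\alpha(\delta)-\eta.$$

For example, take $m=0$ and $\theta\to\infty$. For $\epsilon\le B^2$, the accuracy $(\epsilon+B^2)^{1/2}$ considered in [17] can be reached with probability at most $\sqrt{\epsilon/(\epsilon+B^2)}$. At the confidence level $5/8$ used there, the exact floor is $8B/\sqrt{39}\approx1.28B$.

The functions behind part (c) are periodic, so one may ask whether coercivity removes the obstruction. Call $F$ *$R$-confined* if $\nabla F(x)=(3B/\kappa)\,x/\|x\|$ whenever $\|x\|\ge R$. For such functions, exhaustive search reaches accuracy $(1+\varepsilon)r$ with high probability (Remark 1 in Appendix A). The next theorem shows that exponential cost is necessary.

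**Theorem 3.** *In model (1), let $r<\delta<\bar r$ and $0<\eta\le\alpha(\delta)$. There are $C=C(p,m,\delta/B,\eta)$ and an absolute constant $c_0>0$ such that the following holds for $d\ge C$, $\theta\ge C$ and $R\ge Cd^3\rho$. Any algorithm satisfying*
$$\Pr(\|\nabla F(\hat x)\|\ge\delta)\le\alpha(\delta)-\eta$$
*on all $R$-confined instances with $\|\nabla F\|\le6B/\kappa$ needs at least $2^{c_0d}/C$ queries.*

*Proof Sketch.* Any mean-zero law is approximately the law of the gradient of a randomly shifted periodic function. If its support is confusable, the oracle can give the same answer everywhere. Stretching the function hides its higher derivatives inside their biases. This gives parts (a) and (c) of Theorem 2.

For part (b), we smooth the support function of a stable set and subtract an unknown linear function, which higher derivatives cannot detect. For Theorem 3, the oracle follows the displacement field of a Brouwer map, and we patch together periodic functions aligned with that field. The details are in Appendix A. ∎

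## 4 Upper Bounds

### 4.1 Descent Along Dual Directions

The Lagrange multiplier of the constraint $\mathbb Eu=0$ in the definition of $V_1$ depends on the response. It is also the optimal update direction.

> **Algorithm 1: Dual-Direction Descent**
>
> **Input:** a map $\lambda:\mathcal Y\to\Lambda\mathbb B$, a batch size $n$, and a horizon $T$.
>
> 1. Set $x_0=0$ and $\gamma=\sqrt{2\Delta/(L_1\Lambda^2T)}$.
> 2. For $t=0,\dots,T-1$, average $n$ responses at $x_t$ to obtain $\bar Y_t$, and set $x_{t+1}=x_t-\gamma\lambda(\bar Y_t)$.
> 3. Return a uniformly random point among $x_0,\dots,x_{T-1}$.

For model (1) without noise, the optimal map is
$$\lambda(g)=\frac{2(1-\alpha(\delta))\,g}{\kappa\delta^2-B^2+\|g\|^2}\,\mathbf 1\{\|g\|\ge\kappa s_\delta\}.\tag{5}$$

**Theorem 4.** *Let $\Delta,\eta>0$.*

*(a) For every regular model and every loss, Algorithm 1 with suitable inputs satisfies $\mathbb E\,\ell(\nabla F(\hat x))\le V_1+\eta$ on all instances.*

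*(b) In model (1), for every $\delta>r$, Algorithm 1 achieves $\Pr(\|\nabla F(\hat x)\|\ge\delta)\le\alpha(\delta)+\eta$ using at most*
$$C(m,\delta/B,\eta)\left(1+\frac{\Delta L_1}{B^2}\right)\left(1+\frac{\sigma_1^2}{B^2}\right)$$
*queries.*

*Proof Sketch.* Duality gives $\ell(u)\le V_1+\eta+\langle\lambda(y),u\rangle$ for $u\in U(y)$. Along the iterates, the last term is the rate at which $F$ decreases. Its average is small because $F$ is bounded below. See Appendix B. ∎

### 4.2 Using One Accurate Higher Derivative

An accurate higher derivative provides estimates $\hat D(x)$ of the increment
$$D(x)=\nabla F(x)-\nabla F(0)$$
(Lemma 6). The only remaining unknown is then the single vector $\nabla F(0)$. Algorithm 2 maintains an estimate $a$ of this vector and a bound $s$ on its error.

> **Algorithm 2: Anchored Regularized Descent**
>
> **Input:** $\varepsilon\in(0,1)$.
>
> 1. Set $\zeta=\kappa\varepsilon/200$, $a=0$, $s=r+\sqrt{2L_1\Delta}$ and $J=\lceil(4/\kappa)\log(4s/(\varepsilon r))\rceil$.
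> 2. Repeat $J+1$ times:
>    - Set $\mu=\zeta s^2/\Delta$ and $x=0$.
>    - Compute $v=\hat D(x)+a+\mu x$. While $\|v\|>4\zeta s$, set $x\leftarrow x-v/(L_1+\mu)$ and recompute $v$.
>    - Compute an estimate $\hat g$ of $g(x)$. Set $a\leftarrow\hat g-\hat D(x)$ and $s\leftarrow\sqrt{ms^2+B^2}+8\zeta s$.
> 3. Return the last $x$.

**Theorem 5.** *Let $\Delta>0$.*

*(a) Suppose that the model is regular and $B_q=0$ for some $2\le q\le p$. For every loss and every $\eta>0$, some algorithm with a finite query budget satisfies $\mathbb E\,\ell(\nabla F(\hat x))\le V_2+\eta$ on all instances.*

*(b) In model (1), let $\varepsilon,\omega\in(0,1)$. Suppose that for some $2\le q\le p+1$,*
$$\hat B_q\,\bar B^{\,q-2}\le c_q\left(\kappa^2\varepsilon^2B^2/\Delta\right)^{q-1}.\tag{6}$$
*Here $c_q>0$ depends only on $q$, and $\bar B\ge B$ is a known uniform bound on the gradient bias, which is not needed when $q=2$. Then Algorithm 2 returns a point with $\|\nabla F(\hat x)\|\le(1+\varepsilon)r$ with probability at least $1-\omega$. It uses $N\log(2/\omega)$ queries, where $N$ is independent of $d$ and polynomial in $1/\varepsilon$, $1/\kappa$, $1/B$ and the other parameters.*

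*Proof Sketch.* For (a), we maintain the convex set of values of $-\nabla F(0)$ that are consistent with the observations. For each candidate, we either refute it or visit a point that would be stationary if it were correct. The candidates that survive form a nearly stable set.

For (b), the regularized objective never increases. Together with the lower bound on $F$, this forces the regularizer's gradient plus the anchor error to have norm at most $(1+\zeta)s$. See Appendix C. ∎

For $m=0$ we may take $\bar B=B$, and (6) then holds whenever $\theta\le c(p)\varepsilon^2$. Together with Theorem 2(c), this shows that the single parameter $\theta$ separates the two regimes.

The accuracy $r$ cannot be improved at any confidence above $1/2$. Indeed, $K=r\mathbb B$ is stable, since $w-K\subseteq U(\kappa w)$. Theorem 2(b), applied with $P$ uniform on two antipodal points of $K$, gives failure probability at least $1/2$ at accuracy $r$.

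The following table gives the best accuracy at success probability $\pi$.

| Setting | All higher derivatives biased ($\theta\to\infty$) | One higher derivative unbiased |
|---|---|---|
| $m=0$, $1/2<\pi\le1/\sqrt2$ | $B/\sqrt{1-\pi^2}$ | $B$ |
| $m=0$, $1/\sqrt2\le\pi<1$ | $2\pi B$ | $B$ |
| $0\le m<1$, $\pi\to1$ | $2B/(1-m)$ | $B/\sqrt{1-m}$ |

## 5 Conclusion

The limit of biased derivative information is determined by the geometry of the ambiguity sets and by whether some higher derivative is accurate. Such a derivative can lower the attainable error by an unbounded factor. It can also reduce an exponential query cost to a dimension-free one.

Several questions remain open. Our bounds for general models rely on compactness and give no rates. The floor at intermediate values of $\theta$ is not determined. Nonconvex ambiguity sets and accurate function values also fall outside Theorem 1.

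## A Theorems 2 and 3 Proofs

### A.1 Preliminaries

**Lemma 1.** *Let $u_0,\dots,u_k\in\mathbb R^d$ be affinely independent. Suppose that $\pi_i>0$, $\sum\pi_i=1$ and $\sum\pi_iu_i=0$. For every $\eta>0$ there is a random $C^\infty$ function $f$ such that, for all $x$, $i$ and $j\ge0$,*
$$\|\nabla^jf(x)\|\le A_j,\qquad \nabla f(x)\in\operatorname{conv}\{u_0,\dots,u_k\},\qquad \Pr(\nabla f(x)=u_i)\ge(1-\eta)\pi_i.$$
*The constants $A_j$ depend only on $j$, $\eta$ and the Gram matrix of the $u_i$.*

*Proof.* If $k=0$, take $f=0$. Otherwise let $E$ be the span of the $u_i$. The origin is interior to their convex hull in $E$. Hence $h(x)=\max_i\langle u_i,x\rangle$ satisfies $h(x)\ge c\|x\|$ on $E$, for some $c>0$.

Identify $E$ isometrically with $\mathbb R^k$, and put
$$f_0(x)=\min_{z\in\mathbb Z^k}h(x-z).$$
On a bounded set, only finitely many $z$ matter. Thus $f_0$ is periodic and Lipschitz. Outside a closed null set $Z$, it is locally affine with gradient in $\{u_i\}$. Its mean gradient over a period is zero. By affine independence, the gradient equals $u_i$ on exactly a fraction $\pi_i$ of the period.

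Convolve $f_0$ with a smooth probability density supported in $\tau\mathbb B$, and call the result $f_\tau$. Its derivatives are bounded, and its gradient lies in the convex hull. The gradient is unchanged at distance more than $\tau$ from $Z$. For small $\tau$, each fraction is therefore at least $(1-\eta)\pi_i$.

Finally, take $f(x)=f_\tau(\Pi_Ex+x_\circ)$, where $\Pi_E$ is the orthogonal projection onto $E$ and $x_\circ$ is uniform on $[0,1]^k$. ∎

**Lemma 2.** *In model (1), let $\delta>r$, let $s\ge0$, let $e$ be a unit vector, and write $\nu=\nu(s)$.*

*(i) We have $r^2-\kappa s^2=\nu^2+2s\nu$, and*
$$u\in U(\kappa se)\iff\|u\|^2-r^2+\kappa s^2\le2s\langle u,e\rangle\iff\|u-se\|\le s+\nu.\tag{7}$$
*This ball contains a vector of norm at least $\delta$ if and only if $2s+\nu\ge\delta$, which is equivalent to $s\ge s_\delta$.*

*(ii) The function $\alpha$ is continuous in $(m,B,\delta)$ and at most $r^2/\delta^2$. It is positive exactly when $\delta<\bar r$, and it satisfies (3) and (4).*

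*(iii) Suppose that $d\ge2$, $\delta<\bar r$, and $s$ attains the maximum in (2). Then $U(\kappa se)$ supports a mean-zero law with affinely independent atoms. Under this law, with probability $\alpha(\delta)$, we have $\|u\|=\delta$ and $\langle u,e\rangle=t$, for a fixed $t>0$.*

*Proof.* (i) The identity follows from $(s+\nu)^2=r^2+ms^2$. Expanding (1) and completing the square gives (7). The largest norm in the ball is $2s+\nu$, which increases with $s$. It equals $\delta$ when $\delta-\kappa s=\sqrt{m\delta^2+B^2}$, that is, when $s=s_\delta$.

(ii) We have $\nu\le r$, and $\nu>0$ exactly when $s<r/\sqrt\kappa$. At $s=r/\sqrt\kappa$, the quantity $2s+\nu$ equals $\bar r$. These facts give continuity and the positivity claim. For $\nu\ge0$, the objective in (2) is at most
$$\frac{r^2-\nu^2}{\delta^2-\nu^2}\le\frac{r^2}{\delta^2}.$$

Now let $\delta\le\bar r/2=r/\sqrt\kappa$, and take $s=s_\delta$, so that $2s=\delta-\nu$. The objective equals $\nu/(\delta+\nu)\ge\nu/(2\delta)$. Also
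$$\nu\delta=r^2-\kappa s^2\ge r^2-\kappa\delta^2/4\ge3r^2/4.$$
This proves (3).

For (4), scale so that $B=1$. We must maximize $2\nu(1-\nu)/(\delta^2-\nu^2)$ over $0\le\nu\le2-\delta$. The derivative has the sign of $\nu^2-2\delta^2\nu+\delta^2$. This quadratic decreases on the interval, and at the right endpoint it equals $2(\delta-1)(\delta^2-2)$.

If $\delta\ge\sqrt2$, the maximum is at that endpoint and equals $1-\delta/2$. Otherwise it is at the root $1/\nu=1+\sqrt{1-\delta^{-2}}$, where the objective equals $2-1/\nu$.

(iii) Put
$$t=\frac{\delta^2-r^2+\kappa s^2}{2s}=\frac{\delta^2-\nu^2}{2s}-\nu>0.$$
The inequality $2s+\nu\ge\delta$ gives $t\le\delta$, and we have $\alpha(\delta)=\nu/(t+\nu)$. Choose a unit vector $e'\perp e$. Put mass $1-\alpha(\delta)$ at $-\nu e$, and mass $\alpha(\delta)/2$ at each of
$$te\pm\sqrt{\delta^2-t^2}\,e',$$
merging these two points if they coincide. The law has mean zero, and its atoms satisfy (7). ∎

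**Scaling.** Suppose that $\tilde F$ has a valid gradient oracle for model (1) with $B=1$. Suppose also that, for some $C\ge1$,
$$\tilde F(0)-\inf\tilde F\le C,\qquad \|\nabla^j\tilde F\|\le C\quad(2\le j\le p+1).\tag{8}$$
Then $F(x)=BC\rho\,\tilde F(x/(C\rho))$ satisfies $\|\nabla^jF\|\le B\rho^{1-j}\le\hat B_j$ for these $j$. Its initial gap is at most $C^2B\rho$.

If $\theta\ge C^2$, we therefore obtain an instance by rescaling the gradient oracle and answering every higher-order query with zero. So for Theorems 2(c) and 3, it suffices to work with $B=1$ and to verify (8).

### A.2 Theorem 2 Proof

(a) Take a mean-zero law with finite support in some $U(y)$. The mean-zero laws on this support form a polytope, and $\mathbb E\,\ell(u)$ is maximized at a vertex. At a vertex, the vectors $(1,u_i)$ with $\pi_i>0$ are linearly independent. We may thus assume that the atoms are affinely independent.

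Let $F(x)=Sf(x/S)$, with $f$ from Lemma 1. For large $S$ we have $\|\nabla^jF\|\le A_jS^{1-j}\le\hat B_j$ for $2\le j\le p+1$. The initial gap is at most $2A_0S$. Since $U(y)$ is convex, it contains $\nabla F(x)$ for all $x$. Hence the constant answer $(y,0,\dots,0)$ is a valid oracle.

The output of any algorithm is then independent of $F$, so
$$\mathbb E\,\ell(\nabla F(\hat x))\ge(1-\eta)\sum_i\pi_i\ell(u_i).$$
Some realization of $F$ has at least this expected loss. Let $\eta\to0$ and take the supremum over laws.

(b) Fix a stable set $K$ and a probability measure $P$ on it. Let $G$ be the convolution of $x\mapsto\max_{b\in K}\langle b,x\rangle$ with an even, smooth, compactly supported probability density, dilated by a factor $S$. Then $\nabla G(x)\in K$, and $\|\nabla^jG\|=O(S^{1-j})$ for $j\ge2$. By evenness, $G(x)\ge\langle b,x\rangle$ for every $b\in K$.

For large $S$ and $\Delta\ge G(0)$, all the functions $F_b=G-\langle b,\cdot\rangle$ with $b\in K$ therefore belong to the class.

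The set $\{(w,y):w\in K,\ w-K\subseteq U(y)\}$ is compact and projects onto $K$. It thus admits a Borel selection $w\mapsto y_w$. The answer
$$(y_{\nabla G(x)},\nabla^2G(x),\dots,\nabla^pG(x))$$
is valid for every $F_b$, and its higher derivatives are exact. For $b\sim P$, the output is independent of $b$. Consequently,
$$\mathbb E\,\ell(\nabla G(\hat x)-b)\ge\inf_{w\in K}\int\ell(w-b)\,dP(b).$$

(c) Take $B=1$, and apply Lemma 1 to the law of Lemma 2(iii). The resulting function satisfies (8) with a constant depending only on $(p,m,\delta,\eta)$. The constant gradient response $\kappa se$ is valid. As in (a), the failure probability is at least $(1-\eta)\alpha(\delta)\ge\alpha(\delta)-\eta$. ∎

### A.3 Theorem 3 Proof

We use the following theorem of Babichenko [5], which extends [12] to randomized algorithms.

> There are absolute constants $\lambda_0,c_0>0$ and $\epsilon_0\in(0,1/2)$ such that the following holds for all large $d$. Let $\mathcal Q=[-\frac12,\frac12]^d$. Suppose that a randomized algorithm, given any $\Phi:\mathcal Q\to\mathcal Q$ that is $\lambda_0$-Lipschitz in $\|\cdot\|_\infty$, finds with probability at least $2/3$ a point with $\|\Phi(x)-x\|_\infty\le\epsilon_0$. Then it needs at least $2^{c_0d}$ evaluations of $\Phi$.

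Take $B=1$ and write $\alpha=\alpha(\delta)$. All constants below depend only on $(p,m,\delta,\eta)$.

**Step 1: periodic functions with slack.** Define
$$\Psi(u,z)=\sqrt{r^2+m\|z\|^2}-\|u-z\|.$$
By (7), $u\in U(\kappa z)$ if and only if $\Psi(u,z)\ge0$. The function $\Psi$ is concave and $1$-Lipschitz in $u$, and it is $2$-Lipschitz in $z$.

Choose $\delta'\in(\delta,\bar r)$ with $\alpha(\delta')\ge\alpha-\eta/8$. Let $s$ attain the maximum in (2) for $\delta'$, so that $\nu=\nu(s)>0$. Multiply the corresponding law of Lemma 2(iii) by $\delta/\delta'$. Since $\Psi(0,se)=\nu$, concavity gives
$$\Psi(u,se)\ge3\tau:=(1-\delta/\delta')\nu$$
on the convex hull of the new atoms. This hull contains $0$.

Call the atoms of norm $\delta$ *bad*. They satisfy $\langle u,e\rangle=t_0$ for a constant $t_0>0$. For each unit vector $e$, Lemma 1 gives a random function $f_e$ with three properties:

- its gradient lies in the hull;
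- $\|\nabla^jf_e\|\le A$ for $0\le j\le p+1$, where $A$ is a constant;
- at each fixed point, its gradient is a bad atom with probability at least $\alpha-\eta/4$.

**Step 2: the oracle.** Let $\Pi$ be the projection onto $\mathcal Q$, and put
$$v(x)=x-\min\{1,(2-\|x\|/\sqrt d)_+\}\,\Phi(\Pi x).$$
This field is $O(\sqrt d)$-Lipschitz in the Euclidean norm. If $\|v(x)\|\le\epsilon_0$, then $\|x\|\le\sqrt d$, and so $\|\Pi x-\Phi(\Pi x)\|_\infty\le\epsilon_0$.

For a scale $S\ge1$ chosen below, call $x$ *solving* if $\|v(x/S)\|\le\epsilon_0$. Set
$$e(x)=\frac{v(x/S)}{\max\{\|v(x/S)\|,\epsilon_0/2\}}.$$
Then $\|e(x)\|\le1$, and $e$ is $O(\sqrt d/S)$-Lipschitz. Moreover, $e(x)=x/\|x\|$ for $\|x\|\ge R_0:=2\sqrt d\,S$.

Let $F_0(x)=\psi(\|x\|)$. Here $\psi=0$ on $[0,R_0]$, and $\psi'$ rises smoothly, with a fixed profile, from $0$ to $3/\kappa$ on $[R_0,R_0+1]$ and is constant afterwards. Then $\nabla F_0(x)=\psi'(\|x\|)e(x)$, and the derivatives of $F_0$ have bounds independent of $d$. The gradient oracle is
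$$g(x)=\kappa\,(s+\psi'(\|x\|))\,e(x).$$
Each query can be answered with one evaluation of $\Phi$.

**Step 3: the objective.** Tile $\mathbb R^d$ by cubes of side $a=C_1d^{3/2}$, with a uniformly random shift. For a cube $Q$ with center $x_Q$, let $\chi_Q$ be a product of $d$ smooth one-dimensional cutoffs with values in $[0,1]$. Each cutoff is supported inside its interval, equals $1$ except on an $\eta/(4d)$ fraction of it, and has $j$th derivative $O((d/a)^j)$.

Bounding the operator norm by the Frobenius norm gives
$$\|\nabla^j\chi_Q\|=O\big((d^{3/2}/a)^j\big).$$
Choose $C_1$ so that $A\|\nabla\chi_Q\|\le\tau$.

The cubes have diameter $C_1d^2$. Choose $S=C_2d^{5/2}$, with $C_2$ so large that within any cube $v(\cdot/S)$ varies by at most $\epsilon_0/2$ and $e$ varies by at most $\min\{\tau/s,t_0/\delta\}$.

Call $Q$ *active* if it meets $(R_0+1)\mathbb B$ and $\|e(x_Q)\|=1$. With the random phases drawn independently of the tiling, define
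$$F=F_0+\sum_{Q\text{ active}}\chi_Q\,f_{e(x_Q)}.$$
The summands have disjoint supports, so (8) holds with a constant independent of $d$. Also $\|\nabla F\|\le3/\kappa+\delta+\tau\le6/\kappa$, and $F$ is $O(d^3)$-confined.

We next check that the oracle is valid. Write $w(x)=\nabla F(x)-\nabla F_0(x)$. We claim that
$$\Psi(w(x),se(x))\ge0\qquad\text{for all }x.\tag{9}$$
In an active cube, $w=\chi_Q\nabla f+f\nabla\chi_Q$. The first term lies in the hull, and the second has norm at most $\tau$. Also $\|se(x)-se(x_Q)\|\le\tau$. The left side of (9) is therefore at least $3\tau-\tau-2\tau=0$. Outside the active cubes we have $w=0$, and (9) follows from $\kappa s^2\le r^2$.

Adding $\psi'(\|x\|)e(x)$ to both arguments in (9) cannot decrease $\Psi$. Hence $\nabla F(x)\in U(g(x))$ everywhere.

**Step 4: the reduction.** Fix a point $x$ that is not solving. There are two cases.

- If $\|x\|>R_0+1$, then (9) gives $\langle w(x),e(x)\rangle\ge-\nu\ge-r$. Thus $\|\nabla F(x)\|\ge3/\kappa-r\ge\bar r>\delta$.
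- Otherwise the cube containing $x$ is active. With probability at least $1-\eta/4$, its cutoff equals $1$ near $x$. So $w(x)$ is a bad atom with probability at least $\alpha-\eta/2$. In that event $\langle w(x),e(x)\rangle\ge0$, which gives $\|\nabla F(x)\|\ge\|w(x)\|=\delta$.

The oracle, and hence the output, is independent of the tiling and the phases. An algorithm as in the theorem must therefore satisfy
$$\alpha-\eta\ge(\alpha-\eta/2)\Pr(\hat x\text{ is not solving}).$$
So its output is solving with probability at least $\eta/2$.

Run the algorithm $\lceil4/\eta\rceil$ times, and test each output with one evaluation of $\Phi$. This finds an approximate fixed point with probability at least $1-\exp(-2)>2/3$. If the algorithm makes $N$ queries, then $\lceil4/\eta\rceil(N+1)\ge2^{c_0d}$. Scaling completes the proof. ∎

**Remark 1 (exhaustive search).** Let $F$ be $R$-confined, let $\varepsilon\in(0,1)$, and put $\tau=\kappa\varepsilon r/6$. Cover $R\mathbb B$ by open balls of radius $\tau/L_1$. Estimate $g$ to accuracy $\tau$ at their centers, and interpolate with a partition of unity. The resulting continuous field $\tilde g$ satisfies
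$$\|\tilde g-\nabla F\|\le\sqrt{m\|\nabla F\|^2+B^2}+3\tau.$$
For $t\ge r$ we have $t-\sqrt{mt^2+B^2}\ge\kappa(t-r)/2$. Hence $\tilde g$ points outward on the boundary sphere, and by Brouwer's theorem it has a zero. At that zero, the same inequality gives $\|\nabla F\|\le(1+\varepsilon)r$.

## B Theorem 4 Proof

For a regular model, let $\mathcal Y_0$ be the projection of $\mathcal R$ to $\mathcal Y$. Choose $M>0$ such that every $U(y)$ lies in $M\mathbb B$, and put $\bar\ell=\max_{M\mathbb B}\ell$. Define the compact convex sets
$$U_\tau(\hat y)=\operatorname{conv}\bigcup_{\|y-\hat y\|\le\tau}U(y).$$

**Lemma 3.** *Suppose that $\tau_j\to0$ and $U_{\tau_j}(y_j)\ne\emptyset$. Then, along a subsequence, $y_j\to y\in\mathcal Y_0$ and*
$$\max_{u\in U_{\tau_j}(y_j)}\operatorname{dist}(u,U(y))\to0.$$

*Proof.* Each $y_j$ is within $\tau_j$ of the compact set $\mathcal Y_0$, which gives the convergent subsequence. Distance to the convex set $U(y)$ is a convex function. The maximum is therefore attained at some $u_j\in U(y_j')$ with $\|y_j'-y_j\|\le\tau_j$. By compactness of $\mathcal R$, every limit point of $(u_j)$ lies in $U(y)$. ∎

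**Lemma 4.** *For every $\eta>0$ there is $\tau>0$ such that each $\hat y$ has a vector $\lambda_{\hat y}\in\tau^{-1}\mathbb B$ with*
$$\ell(u)\le V_1+\eta+\langle\lambda_{\hat y},u\rangle\qquad\text{for all }u\in U_\tau(\hat y).$$

*Proof.* We may assume that $U_\tau(\hat y)$ is nonempty. Apply the minimax theorem to the ball $\tau^{-1}\mathbb B$ and the convex hull of $\{(u,\ell(u)):u\in U_\tau(\hat y)\}$. This gives
$$\min_{\|\lambda\|\le1/\tau}\ \sup_{u\in U_\tau(\hat y)}\big[\ell(u)-\langle\lambda,u\rangle\big]=\sup_P\Big[\mathbb E_P\ell(u)-\frac{\|\mathbb E_Pu\|}{\tau}\Big].$$
By Carathéodory's theorem, $P$ may be restricted to laws on $U_\tau(\hat y)$ with at most $d+2$ atoms.

Suppose that the lemma fails. Then there are $\tau_j\to0$ and such laws $P_j$ for which the bracket on the right exceeds $V_1+\eta$. In particular, $\|\mathbb E_{P_j}u\|\le\tau_j\bar\ell\to0$.

Pass to a subsequence along which the atoms and the weights converge. By Lemma 3, the limiting law has confusable support, and it has mean zero. By upper semicontinuity, its expected loss is at least $V_1+\eta$. This contradicts the definition of $V_1$. ∎

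**Lemma 5.** *Suppose that, at every $x$, the batch average satisfies*
$$\mathbb E\langle\lambda(\bar Y),\nabla F(x)\rangle\ge\ell(\nabla F(x))-v.$$
*Then Algorithm 1 satisfies $\mathbb E\,\ell(\nabla F(\hat x))\le v+\Lambda\sqrt{2L_1\Delta/T}$.*

*Proof.* Summing the smoothness inequality over the iterations gives
$$-\Delta\le\mathbb E[F(x_T)-F(0)]\le-\gamma T\big(\mathbb E\,\ell(\nabla F(\hat x))-v\big)+\tfrac12TL_1\gamma^2\Lambda^2.$$
Rearrange and substitute the value of $\gamma$. ∎

**Proof of Theorem 4(a).** Take $\tau$ from Lemma 4, and fix a finite $\tau/2$-net of $\mathcal Y_0$. Set $\lambda(\bar Y)=\lambda_{\hat y}$, where $\hat y$ is the net point nearest to $\bar Y$.

If $\|\bar Y-y(x)\|\le\tau/4$, then $\|\hat y-y(x)\|\le\tau$, and so $\nabla F(x)\in U_\tau(\hat y)$. The opposite event has probability at most $16\sigma_1^2/(n\tau^2)$. Lemma 5 therefore applies with
$$v=V_1+\eta+\frac{16\sigma_1^2}{n\tau^2}\Big(\bar\ell+\frac M\tau\Big).$$
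Take $n$ and $T$ large, and rescale $\eta$. ∎

**Proof of Theorem 4(b).** Let $\ell(u)=\mathbf 1\{\|u\|\ge\delta\}$, and write $\alpha=\alpha(\delta)$. The map (5) has norm at most $\Lambda=(\kappa\delta^2-B^2)^{-1/2}$. We claim that
$$\ell(u)\le\alpha+\langle\lambda(g),u\rangle\qquad\text{for all }u\in U(g).\tag{10}$$

Write $g=\kappa se$. If $s<s_\delta$, then $\ell(u)=0$ and $\lambda(g)=0$. Otherwise
$$\lambda(g)=\frac{2s(1-\alpha)}{\delta^2-r^2+\kappa s^2}\,e.$$
When $\|u\|\ge\delta$, (7) gives $\langle\lambda(g),u\rangle\ge1-\alpha$, as required. For every other $u\in U(g)$, (7) gives $\langle u,e\rangle\ge-\nu$. This suffices if $\nu\le0$. If $\nu>0$, then (2) gives
$$-\langle\lambda(g),u\rangle\le(1-\alpha)\frac{2s\nu}{\delta^2-\nu^2-2s\nu}\le\alpha.$$
This proves (10).

To handle noise, put $m'=(1+\tau)^2m$ and $B'=(1+\tau)B$, and use primes for the associated quantities. By continuity, we can choose $\tau=\tau(m,\delta/B,\eta)>0$ so that $m'<1$, $r'<\delta$ and $\alpha'\le\alpha+\eta/3$. Run Algorithm 1 with $\lambda'$.

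Let $u=\nabla F(x)$ and $\xi=\bar Y-g(x)$. If $\|\xi\|\le\tau B$, then the pair $(u,\bar Y)$ satisfies (1) with the primed parameters, so the primed version of (10) holds.

In every case, $\langle\lambda'(\bar Y),u\rangle<0$ implies $\langle\bar Y,u\rangle<0$, and then
$$\|u\|\le\|\bar Y-u\|\le\sqrt m\|u\|+B+\|\xi\|.$$
So when $\|\xi\|>\tau B$, the primed version of (10) is violated by at most
$$1+\Lambda'\,\frac{B+\|\xi\|}{1-\sqrt m}\le C\,\frac{\|\xi\|^2}{B^2},\qquad C=C(m,\delta/B,\eta).$$
Lemma 5 thus applies with $v=\alpha'+C\sigma_1^2/(nB^2)$. It remains to take $n$ and $T$ to be sufficiently large constant multiples of $1+\sigma_1^2/B^2$ and $1+\Delta L_1/B^2$, respectively. ∎

## C Theorem 5 Proof

**Lemma 6.** *Let $2\le q\le p+1$ and $\beta>0$. If $q\ge3$, assume access to a gradient estimator with bias at most $\bar B$ and variance at most $\sigma_1^2$. There is $c_q'>0$ such that, if $\hat B_q\bar B^{q-2}\le c_q'\beta^{q-1}$, then for any $x$ we can use $O_q(1)$ queries to form a vector $Z$ with*
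$$\|\mathbb EZ-D(x)\|\le\beta\|x\|,\qquad \mathbb E\|Z\|^2\le\Sigma^2\|x\|^2.$$
*Here $\Sigma$ is independent of $x$ and $d$.*

*Proof.* When $\hat B_q=L_{q-1}$, use the zero tensor as the order-$q$ estimate, with $\sigma_q=0$.

For $q=2$, let $Z=\tilde\nabla^2F(tx)\,x$, with $t$ uniform on $[0,1]$. The claim holds with $\Sigma=L_1+\hat B_2+\sigma_2$.

For $q\ge3$ and $x\ne0$, put $k=q-1$ and $\phi(t)=\nabla F(tx/\|x\|)$. Then $\|\phi'\|\le L_1$. The derivative $\phi^{(k)}$ exists almost everywhere and has norm at most $L_{q-1}$. Contracting the order-$q$ estimate with $x/\|x\|$ estimates $\phi^{(k)}$ with bias at most $\hat B_q$.

Choose weights $a_0,\dots,a_{k-1}$ such that $\sum_ja_jQ(j)=Q'(0)$ for all polynomials $Q$ of degree less than $k$. Let $W$ have density $k(1-w)^{k-1}$ on $[0,1]$. For any $h>0$, Taylor's formula with integral remainder gives
$$\phi'(t)=\frac1h\sum_ja_j\Big[\phi(t+jh)-\frac{(jh)^k}{k!}\,\mathbb E_W\,\phi^{(k)}(t+Wjh)\Big].\tag{11}$$

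Sample $W$, and sample $t$ uniformly from $[0,\|x\|]$. Replace the derivatives on the right side of (11) by their estimates, multiply by $\|x\|$, and call the result $Z$. Since $D(x)=\int_0^{\|x\|}\phi'$, the bias of $Z$ is at most
$$C_q\big(\bar B/h+\hat B_qh^{q-2}\big)\|x\|.$$
With $h=2C_q\bar B/\beta$ and $c_q'=(2C_q)^{1-q}$, this is at most $\beta\|x\|$.

Finally, $Z/\|x\|$ differs from $\phi'(t)$ only through the oracle errors and the sampling of $W$. We may therefore take
$$\Sigma=O_q\big(L_1+\beta+\sigma_1/h+(\sigma_q+L_{q-1})h^{q-2}\big).\qquad∎$$

We also use the geometric median of means [16]. Given $O((1+V/\tau^2)\log(2/\omega))$ independent copies of a random vector with variance at most $V$, it estimates the mean to accuracy $\tau$ with probability at least $1-\omega$, in any dimension.

**Proof of Theorem 5(a).** The zero vector estimates the gradient with bias at most $M$. Since $B_q=0$, Lemma 6 applies for every $\beta>0$. On any fixed ball, we can therefore estimate $D(x)$ and $y(x)$ to any accuracy and with any confidence.

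Fix $\tau>0$. The procedure below makes a bounded number of estimates, all within a known ball. We arrange that, with probability at least $1-\tau$, every estimate has error at most $\tau$, and we work on this event. The estimates may be rounded to finite nets, which makes all later choices measurable.

*Testing the candidates.* Put $b^*=-\nabla F(0)\in M\mathbb B$, so that $\nabla F=D-b^*$. For each $w$ in a finite $\tau$-net of $M\mathbb B$, consider
$$G_w(x)=F(x)-F(0)+\langle b^*-w,x\rangle,\qquad \nabla G_w=D-w.$$
Let $\gamma=2\tau/L_1$ and $T=\lceil\Delta/(\tau\gamma)\rceil$. Starting from $x=0$, repeat the following at most $T$ times. Compute $v=\hat D(x)-w$. Stop if $\|v\|\le5\tau$, and otherwise set $x\leftarrow x-\gamma v/\|v\|$.

Each step decreases $G_w$ by at least $4\tau\gamma-L_1\gamma^2/2=3\tau\gamma$. Let $x_w$ be the final point. There are two outcomes.

- *The run stops.* Call $w$ a *hit*. In this case
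$$\|\nabla F(x_w)-(w-b^*)\|\le6\tau.\tag{12}$$
Estimate $y(x_w)$ by $\hat y_w$, and set $K_w=w-U_\tau(\hat y_w)+6\tau\mathbb B$. Then $b^*\in K_w$.

- *The run takes $T$ steps.* In this case
$$\langle w-b^*,x_w\rangle=F(x_w)-F(0)-G_w(x_w)\ge3\tau\gamma T-\Delta\ge2\tau\gamma T.$$
Set $K_w=\{b:\langle w-b,x_w\rangle\ge2\tau\gamma T\}$. Then $b^*\in K_w$. Since $\|x_w\|\le\gamma T$, every point of $K_w$ is at distance at least $2\tau$ from $w$.

Let $K=M\mathbb B\cap\bigcap_wK_w$. This compact convex set contains $b^*$, and each of its points is within $\tau$ of a hit.

*Choosing the output.* Put $\ell_\tau(u)=\max_{\|z\|\le6\tau}\ell(u+z)$. Choose a distribution $\pi$ on the hits that attains
$$\mathrm{val}=\min_\pi\ \sup_{b\in K}\ \mathbb E_{w\sim\pi}\,\ell_\tau(w-b)=\sup_{P\text{ on }K}\ \min_{w\text{ a hit}}\int\ell_\tau(w-b)\,dP(b).$$
The equality is the minimax theorem. Return $x_w$ with $w\sim\pi$. By (12), the conditional expected loss is at most $\mathrm{val}$. The event that some estimate is inaccurate contributes at most $\tau\bar\ell$; if the procedure is then undefined, return $0$.

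*Bounding the value.* It remains to show that, for all small $\tau$, every accurate run on every instance has $\mathrm{val}\le V_2+\eta/2$.

Suppose not. Then there are $\tau_j\to0$, sets $K_j$, and measures $P_j$ on $K_j$ such that
$$\int\ell_{\tau_j}(w-b)\,dP_j(b)>V_2+\eta/2\qquad\text{for every hit }w\text{ of run }j.\tag{13}$$
Along a subsequence, $K_j$ converges in Hausdorff distance to a compact convex set $K_\infty$, and $P_j$ converges weakly to a probability measure $P$ on $K_\infty$.

Fix $w\in K_\infty$, and choose hits $w_j\to w$. By construction,
$$w_j-K_j\subseteq U_{\tau_j}(\hat y_{w_j})+6\tau_j\mathbb B.$$
Lemma 3 then shows that $w-K_\infty$ is confusable. Since $w$ was arbitrary, $K_\infty$ is stable.

For fixed $\tau'>0$ and all large $j$, we have $\ell_{\tau_j}(w_j-b)\le\ell_{\tau'}(w-b)$ for every $b$. The function $\ell_{\tau'}$ is upper semicontinuous, so (13) and the portmanteau theorem give
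$$\int\ell_{\tau'}(w-b)\,dP(b)\ge V_2+\eta/2.$$
As $\tau'\downarrow0$, we have $\ell_{\tau'}\downarrow\ell$. The same bound therefore holds for $\ell$, at every $w\in K_\infty$. This contradicts the definition of $V_2$. ∎

**Proof of Theorem 5(b).** Put $\beta=\zeta^2B^2/(6\Delta)$. For small enough $c_q$, condition (6) implies the hypothesis of Lemma 6. We estimate $\mathbb EZ$ to accuracy $\zeta B/2$ and $g$ to accuracy $\zeta B$. Assume for now that all these estimates succeed.

*One stage.* We show by induction that each stage begins with $s\ge r$ and $\|b\|\le s$, where $b=a-\nabla F(0)$. This holds initially, because $\|\nabla F(0)\|\le\sqrt{2L_1\Delta}$.

Consider
$$H(x)=F(x)-F(0)+\langle b,x\rangle+\frac\mu2\|x\|^2,\qquad \nabla H(x)=D(x)+a+\mu x.$$
Whenever $H(x)\le0$, the lower bound on $F$ gives
$$\|b+\mu x\|^2=\|b\|^2+2\mu\Big(\langle b,x\rangle+\frac\mu2\|x\|^2\Big)\le s^2+2\mu\Delta\le(1+\zeta)^2s^2.\tag{14}$$
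At such a point, $\|x\|\le3s/\mu=3\Delta/(\zeta s)$. Since $s\ge B$, it follows that
$$\|\hat D(x)-D(x)\|\le\beta\|x\|+\zeta B/2\le\zeta s.$$

If $\|v\|>4\zeta s$, then $\langle\nabla H(x),v\rangle\ge\frac34\|v\|^2$. The step therefore decreases $H$ by at least
$$\frac{\|v\|^2}{4(L_1+\mu)}\ge\frac{4\zeta^2s^2}{L_1+\mu}.$$
As $H(0)=0$, all iterates satisfy $H\le0$. Moreover, $H\ge-\Delta-s^2/(2\mu)\ge-\Delta/\zeta$. So the stage ends within
$$T_0=\Big\lceil\frac{L_1\Delta}{4\zeta^3B^2}+\frac1{4\zeta^2}\Big\rceil$$
steps. At its final point, $\|\nabla H(x)\|\le5\zeta s$. Since $\nabla F=\nabla H-(b+\mu x)$, inequality (14) gives
$$\|\nabla F(x)\|\le(1+6\zeta)s.\tag{15}$$

*Updating the anchor.* The map $t\mapsto\sqrt{mt^2+B^2}$ is nondecreasing and $\sqrt m$-Lipschitz on $t\ge0$, and it fixes $r$. By (1) and (15), the new anchor has error at most
$$\sqrt{m(1+6\zeta)^2s^2+B^2}+2\zeta s\le\sqrt{ms^2+B^2}+8\zeta s=:s^+.$$
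Also $s^+\ge r$, which completes the induction.

Using $\sqrt m\le1-\kappa/2$ and $8\zeta\le\kappa/4$, we obtain
$$s^+-r\le(1-\kappa/4)(s-r)+8\zeta r.$$
After $J$ stages, this gives $s-r\le\varepsilon r/4+32\zeta r/\kappa\le\varepsilon r/2$. In the last stage, (15) then yields
$$\|\nabla F(\hat x)\|\le(1+6\zeta)(1+\varepsilon/2)\,r\le(1+\varepsilon)r.$$

*Query count.* Abort if a stage exceeds $T_0$ steps or leaves the ball of radius $3\Delta/(\zeta B)$. Neither happens when all estimates succeed. There are then at most $n_0=(J+1)(T_0+3)$ estimates, and we allow each a failure probability of $\omega/n_0$. The total number of queries is
$$O_q\left(n_0\Big(1+\frac{\Sigma^2\Delta^2}{\zeta^4B^4}+\frac{\sigma_1^2}{\zeta^2B^2}\Big)\log\frac{2n_0}{\omega}\right),$$
which has the claimed form. ∎
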